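# Bilevel Optimization without an Invertible Hessian: A Fully Single Loop Algorithm and Optimal Rates for a Log-Concave Inner Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully single loop algorithms for bilevel optimization never compute the inverse of the inner Hessian, but their standard analysis needs that inverse to exist. We study convex inner problems whose Hessian may vanish on the whole solution set, and take the inner response to be the Gibbs distribution at a temperature $T>0$. Run along Langevin dynamics, the forward recursion of Li, Gu and Huang returns the exact hyper-gradient in expectation. From it we build a fully single loop algorithm that finds a point with gradient norm $\epsilon$ using $\tilde O((1+\sqrt{Tn})\epsilon^{-4})$ stochastic oracle calls, where $n$ is the inner dimension. The exponent of $\epsilon$ is optimal. With exact derivatives, a variance-reduced version needs $\tilde O((1+\sqrt{Tn})\epsilon^{-3})$ calls. We prove that this exponent is optimal too, even for algorithms that see derivatives of every order.

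## 1 Introduction

In a bilevel problem, an outer objective is evaluated at the solution of an inner problem. The gradient with respect to the outer variable, called the hyper-gradient, contains the inverse of the inner Hessian. Li, Gu and Huang (2022) showed that the usual approximations of this term are instances of one formula with a backward mode and a forward mode. Their algorithm FSLA advances the forward mode by one step per iteration and has no inner loop.

The guarantee for FSLA requires a strongly convex inner problem. If the inner problem is only convex, its minimizer need not be unique, the Hessian may be singular, and the forward recursion may diverge. A standard remedy is entropic regularization, which replaces the inner minimizer by a Gibbs distribution. The same problem arises when one tunes the hyper-parameters of a Bayesian posterior or optimizes through a sampler.

This remedy has two costs. The usual hyper-gradient estimator is a sample covariance, whose variance grows linearly with the dimension. Also, an unadjusted sampler needs small steps to have small bias, and small steps slow down the outer iteration. The best single loop guarantee we know of is $\tilde O(\epsilon^{-6})$ iterations, and it assumes infinitely many particles (Marion et al. 2025).

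We show that the forward mode avoids both costs. Our contributions are the following.

1. We give a fully single loop algorithm for convex inner problems at positive temperature. It stores logarithmically many vectors and uses $\tilde O((1+\sqrt{Tn})\epsilon^{-4})$ stochastic oracle calls, which is optimal in $\epsilon$. At low temperature it recovers the rate of FSLA up to logarithms.
2. With exact derivatives, we reduce the number of calls to $\tilde O((1+\sqrt{Tn})\epsilon^{-3})$. To our knowledge, these are the first bounds for this problem that are sublinear in the dimension.
3. We prove a lower bound of $\tilde\Omega(\epsilon^{-3})$ for exact derivatives of all orders. This determines the optimal exponent of $\epsilon$ in both oracle models.

**Organization:** Section 2 discusses earlier work. Section 3 studies the forward mode along a noisy inner sequence, and Section 4 describes the algorithm. Section 5 states the results, and Section 6 concludes. Proofs not given in the text are in the appendices.

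**Notations:** $\nabla$ is a full gradient and $\partial$ a partial derivative. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The letter $C$ and the symbol $\lesssim$ denote absolute constants. $\tilde O$ hides logarithms and a polynomial in the condition number $\kappa$ and the initial gap $\Delta$.

## 2 Related Works

For strongly convex inner problems, Ghadimi and Wang (2018) proved non-asymptotic rates with a double loop. Li, Gu and Huang (2022), Arbel and Mairal (2022) and Dagréou et al. (2022) carry the Hessian-inverse-vector product from one iteration to the next. Chen, Xiao and Balasubramanian (2024) and Chu et al. (2024) reach the single-level exponents, which are optimal by Arjevani et al. (2023). Recent work sharpens the dependence on the condition number (Zhou et al. 2026; Pan and Yang 2026). All of these results need an invertible Hessian.

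For merely convex inner problems, Chen, Xu and Zhang (2024) proved hardness results for finding small hyper-gradients, so some change in the problem is needed. Liu et al. (2023) and Dong et al. (2026) add a vanishing regularizer, and Wu et al. (2026) assume uniform convexity. Masiha et al. (2025) use Gibbs samples to select among inner minimizers under a local PL condition. Their accuracy exponents grow with the dimension of the solution set.

The closest work on optimization through sampling is Marion et al. (2025); see also De Bortoli et al. (2021). Marion et al. bound the average squared gradient of a single loop method by $O(\log K/K^{1/3})$. Their outer update uses the exact law of the sampler, and they leave the finite-sample analysis open. They assume a log-Sobolev inequality and a bounded $\partial_\lambda G$. We drop the latter, but we need a convex inner function with Lipschitz second derivatives and a smooth outer function.

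Several of our tools are known. Lemma 2 is a form of the Helffer–Sjöstrand (1994) representation, and the same symmetry underlies equilibrium propagation (Scellier and Bengio 2017). Assaraf et al. (2018) study tangent processes of diffusions under conditions on the smallest Hessian eigenvalue. Coupling step sizes is multilevel Monte Carlo (Giles 2008), which Giles et al. (2020) apply to strongly log-concave measures. Random evaluation times appear in Kruse and Wu (2019) and Shen and Lee (2019). Theorem 7 uses the SPIDER estimator (Fang et al. 2018). Our lower bound uses a noisy version of the hidden-prefix function from black-box complexity (Droste, Jansen and Wegener 2006).

## 3 Hyper-Gradient Approximation along a Noisy Inner Sequence

For $\lambda\in\mathbb R^m$, $\omega\in\mathbb R^n$ and $T>0$, we consider
$$
\min_\lambda f(\lambda):=E_{\omega\sim\pi_\lambda}F(\lambda,\omega)\quad\text{s.t.}\quad \pi_\lambda=\arg\min_p\Big\{E_{\omega\sim p}G(\lambda,\omega)+T\!\int p\log p\Big\}.\tag{1}
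$$
Thus $\pi_\lambda\propto e^{-G(\lambda,\cdot)/T}$. Assumptions A and B of Section 5 are in force. There $\mu=1/\kappa$ is a log-Sobolev constant, which takes the place of the strong convexity constant.

**Proposition 1.** $\nabla f(\lambda)=E_{\pi_\lambda}[\partial_\lambda F]-\frac1T\mathrm{Cov}_{\pi_\lambda}(F,\partial_\lambda G)$.

This follows by differentiating under the integral, which is allowed because $\pi_\lambda$ has sub-Gaussian tails and $F$, $\partial_\lambda F$, $\partial_\lambda G$ are Lipschitz in $\omega$.

The formula makes a poor estimator. For $G=\frac12\|\omega-\lambda\|^2$ and $F=\langle a,\omega\rangle$ with $\|a\|=1$, one exactly centered sample has variance $n+1$. We use instead the forward recursion of Li, Gu and Huang, written in continuous time and driven by Langevin dynamics:
$$
dX_t=-\partial_\omega G(\lambda,X_t)\,dt+\sqrt{2T}\,dW_t,\qquad \dot V_t=\partial_\omega F(\lambda,X_t)-\partial_{\omega^2}G(\lambda,X_t)V_t.\tag{2}
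$$
The *output* of a state $s=(\omega,v)$ is
$$
g(\lambda,s)=\partial_\lambda F(\lambda,\omega)-\partial_{\omega\lambda}G(\lambda,\omega)\,v .
$$
In the example above, this output has no variance. In general the inner sequence does not converge, so the sufficient condition of Li, Gu and Huang fails. Reversibility replaces it.

**Lemma 2.** If $X_0\sim\pi_\lambda$ and $V_0=0$, then $\|E\,g(\lambda,X_t,V_t)-\nabla f(\lambda)\|\le\kappa e^{-\mu t}$.

*Proof.* Fix a unit vector $e$ and let $\phi=\langle e,\partial_\lambda G(\lambda,\cdot)\rangle$. Let $P_t$ be the Markov semigroup of $X$, and let $\Phi(a,t)=\partial X_t/\partial X_a$. Then
$$
V_t=\int_0^t\Phi(a,t)\,\partial_\omega F(\lambda,X_a)\,da,\qquad E[\Phi(a,t)^\top\nabla\phi(X_t)\mid X_a]=\nabla P_{t-a}\phi(X_a).
$$
By reversibility, $\frac{d}{da}\mathrm{Cov}(P_a\phi,F)=-T\,E_{\pi_\lambda}\langle\nabla P_a\phi,\partial_\omega F\rangle$. Hence
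$$
E\langle\nabla\phi(X_t),V_t\rangle=\int_0^tE_{\pi_\lambda}\langle\nabla P_a\phi,\partial_\omega F\rangle\,da=\frac{\mathrm{Cov}(\phi,F)-\mathrm{Cov}(P_t\phi,F)}{T}.
$$
Both $\phi$ and $F(\lambda,\cdot)$ are 1-Lipschitz, so the Poincaré inequality gives $|\mathrm{Cov}(P_t\phi,F)|\le\kappa Te^{-\mu t}$. Now apply Proposition 1. ∎

## 4 Multi-Resolution Fully Single Loop Algorithm (MR-FSLA)

We discretize (2) as follows. A *step* of size $\beta$ on the interval $[t,t+\beta]$ draws a fresh sample $\xi$ and a fresh $U\sim\mathrm{Unif}[0,1]$, and sets
$$
\begin{aligned}
\tilde\omega&=\omega+\sqrt{2T}\,(W_{t+U\beta}-W_t),\\
\omega^+&=\omega-\beta\,\partial_\omega G(\lambda,\tilde\omega;\xi)+\sqrt{2T}\,(W_{t+\beta}-W_t),\\
v^+&=\mathrm{Proj}_M\big[(I-\beta\,\partial_{\omega^2}G(\lambda,\tilde\omega;\xi))\,v+\beta\,\partial_\omega F(\lambda,\tilde\omega;\xi)\big].
\end{aligned}\tag{3}
$$
Here $\mathrm{Proj}_M$ is the projection onto the ball of radius $M$. A step costs two gradients and one Hessian-vector product. The random time $U$ turns the leading discretization error into a martingale, and this is why our bounds contain $\sqrt n$ rather than $n$.

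A large step is biased, and a small step decorrelates slowly. We therefore run the step sizes $\beta_\ell=2^{-\ell}\beta_0$, $0\le\ell\le L$, side by side. Level $\ell$ has its own independent Brownian motion $W^\ell$ and a fine state $s^\ell$. For $\ell\ge1$ it also has a coarse state $\bar s^\ell$, driven by the same $W^\ell$.

> **Algorithm 1: MR-FSLA**
>
> **Input:** $\lambda_0,\alpha,\beta_0,M,L,K$. All states start at $(0,0)$.
>
> **For** $k=0,\dots,K-1$:
> 1. Draw $\xi_k$ and set $d_k=g(\lambda_k,s^0;\xi_k)+\sum_{\ell=1}^L\big[g(\lambda_k,s^\ell;\xi_k)-g(\lambda_k,\bar s^\ell;\xi_k)\big]$.
> 2. In each level, use $\lambda_k$ and the next interval of $W^\ell$ of length $2\beta_\ell$. Advance $s^\ell$ by two steps of size $\beta_\ell$, and $\bar s^\ell$ by one step of size $2\beta_\ell$.
> 3. Set $\lambda_{k+1}=\lambda_k-\alpha d_k$.

The outer variable moves in every iteration. Each state takes at most two steps per iteration, and no state is ever restarted.

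## 5 Theoretical Analysis

After dividing $F$, $G$ and $T$ by a common constant, we may take all smoothness constants to be 1. Lipschitz continuity refers to the distance $\|\lambda-\lambda'\|+\|\omega-\omega'\|$.

**Assumption A (Outer Function).** $F$ is continuously differentiable, $\partial_\lambda F$ is 1-Lipschitz, and $\|\partial_\lambda F(\lambda,\omega)-\partial_\lambda F(\lambda,\omega')\|\le1$ for all $\lambda,\omega,\omega'$. For every $\xi$, $\partial_\omega F(\cdot;\xi)$ is 1-Lipschitz and has norm at most 1. Finally, $f(\lambda_0)-\inf f\le\Delta$.

**Assumption B (Inner Function).**

- (a) $G$ and each $G(\cdot;\xi)$ are twice continuously differentiable. For every $\xi$ we have $0\preceq\partial_{\omega^2}G(\cdot;\xi)\preceq I$ and $\|\partial_{\omega\lambda}G(\cdot;\xi)\|\le1$, and both matrices are 1-Lipschitz.
- (b) For some $\mu=1/\kappa\in(0,1]$, every $\pi_\lambda$ exists and satisfies the log-Sobolev inequality $\mathrm{KL}(p\|\pi_\lambda)\le\frac{T}{2\mu}E_p\|\nabla\log(p/\pi_\lambda)\|^2$.

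**Assumption C (Bounded Variance).** All sampled derivatives are unbiased. The variances of $\partial_\lambda F(\cdot;\xi)$ and $\partial_\omega G(\cdot;\xi)$ are at most 1.

A $\mu$-strongly convex $G$ satisfies (b). More generally, every log-concave measure with sub-Gaussian tails satisfies a log-Sobolev inequality (Bobkov 1999).

As an example, take $G=\sum_i h(\omega_i-\lambda_i)$, where $h$ is smooth, convex, zero on $[-1,1]$ and quadratic outside a bounded interval. The minimizers form a cube on which the Hessian is zero. By tensorization, $\mu$ does not depend on $n$.

**Parameters.** For $\epsilon\in(0,1)$, let
$$
D=1+\sqrt{Tn},\qquad Z=2+n+T+T^{-1}+\kappa+\Delta+\epsilon^{-1}+\|\partial_\omega G(\lambda_0,0)\|,\qquad\delta=Z^{-C_0},
$$
$$
\tau=\lceil20\kappa\log\tfrac1\delta\rceil,\qquad\theta=252\,\tau^2\lceil\log\tfrac1\delta\rceil,\qquad M=4\theta,\qquad\beta_0=1/\lceil C_1\theta^8D\rceil .
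$$
So $\theta=O(\kappa^2\log^3Z)$. The large absolute constants are fixed in the order $C_1$, $C_2$ (used below), $C_0$. Since $C_0$ comes last, each fixed polynomial in $Z$ and $\theta$ that occurs in the proofs is at most $\delta^{-1/4}$.

Put $r(\beta)=\sigma\sqrt\beta+\beta D$, where $\sigma=0$ if all derivatives are exact and $\sigma=1$ otherwise.

A *run* is a sequence of steps (3) of one size $\beta\in\{2^{-\ell}\beta_0:\ell\ge0\}$, with total duration $2\theta$ and initial $\|v\|\le M$. It is *frozen* if $\lambda$ stays constant. The *reference run* is the frozen run started from $(X_0,0)$ with $X_0\sim\pi_\lambda$. Its final output is denoted $\hat g_\beta(\lambda)$. Let $c_\lambda$ be the mean of $\pi_\lambda$.

There are three sources of error: discretization, the initial state, and the motion of $\lambda$. Appendix B proves one lemma for each.

**Lemma 3 (Discretization).** Let (2) and the reference run share $X_0$ and $W$, with $V_0=0$. Then
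$$\|\hat g_\beta(\lambda)-g(\lambda,X_{2\theta},V_{2\theta})\|_{L^2}\lesssim\theta^4r(\beta).$$

**Lemma 4 (Initial state).** Consider two frozen runs with the same $\lambda$, $\beta$ and randomness, whose initial states satisfy $E\|\omega-c_\lambda\|^2\le1/\delta$. Here $\lambda$ and the initial states may be random, provided they are jointly independent of the randomness of the runs. Then the final outputs differ by $O(\theta\sqrt\delta)$ in $L^2$.

No single step needs to be a strict contraction here. Mixing makes the *mean* of a tangent vector small. Convexity forces a tangent vector to lose length whenever it moves. Together these facts make the vector itself small.

**Lemma 5 (Outer motion).** Consider a run with inputs $\lambda_i$ and a run frozen at $\bar\lambda$, with the same step size, initial state and randomness. Their final outputs differ by $O(\theta^3\max_i\|\lambda_i-\bar\lambda\|_{L^2})$ in $L^2$. The maximum includes the input at which the output is evaluated. Moreover,
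$$
\|\nabla f(\lambda)-\nabla f(\lambda')\|\lesssim\theta^3\|\lambda-\lambda'\|+\theta\sqrt\delta\qquad\text{for all }\lambda,\lambda'.\tag{4}
$$

In Algorithm 1, level $\ell$ has a memory of about $1/\beta_\ell$ iterations. Its contribution has variance about $\beta_\ell D$. The product of the two does not depend on $\ell$, so the fine levels remove the bias without slowing the outer iteration.

**Theorem 6.** Let Assumptions A, B, C hold. Set
$$
L=\lceil\log_2(C_2\theta^5/\epsilon^2)\rceil,\quad N=\theta/\beta_L,\quad\alpha=\frac1{C_2\theta^4N},\quad K=N\lceil C_2^2\theta^4(1+\Delta)/\epsilon^2\rceil .
$$
Then Algorithm 1 satisfies
$$
\frac1K\sum_{k=0}^{K-1}E\|\nabla f(\lambda_k)\|^2\le\epsilon^2,\qquad K\lesssim\theta^{18}(1+\Delta)\,\frac{1+\sqrt{Tn}}{\epsilon^4}.
$$
It stores $O(L)$ vectors and makes $O(L)$ oracle calls per iteration.

If $F$ does not depend on $\omega$, then (1) is an arbitrary 1-smooth problem with gradient variance at most 1. Such problems need $\Omega(\Delta\epsilon^{-4})$ calls (Arjevani et al. 2023), so the exponent is optimal.

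**Corollary 6.1.** Suppose also that $G(\lambda,\cdot)$ is $\mu$-strongly convex with minimizer $\omega_\lambda$, and take $T=\epsilon^2/(\kappa^5n)$. Then $D\le2$, and the conclusion of Theorem 6 holds for $f_0(\lambda)=F(\lambda,\omega_\lambda)$ with $O(\epsilon^2)$ in place of $\epsilon^2$.

Up to logarithms this is the rate of FSLA, which its authors state as $O(\epsilon^{-2})$ for the squared gradient norm.

When derivatives are exact, the only noise comes from sampling. Variance reduction then applies, with a different epoch length at each level.

**Theorem 7.** Let Assumptions A and B hold with exact derivatives. There is an algorithm that returns $\lambda$ with $E\|\nabla f(\lambda)\|\le\epsilon$ after
$$O\big(\theta^{16}(1+\Delta)(1+\sqrt{Tn})\,\epsilon^{-3}\big)$$
gradients and Hessian- or Jacobian-vector products.

This second algorithm uses batches and is not single loop. Its exponent cannot be improved. Call a query *local* if it returns the germ of $F$ at the query point, and hence all derivatives there.

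**Theorem 8.** There is an absolute constant $C$ with the following property. For every small $\epsilon$ there are dimensions $m\le1/\epsilon$ and $n=O(\log\frac1\epsilon)$ such that the following holds with $T=\mu=1$ and $G=\frac12\|\omega\|^2$. For every randomized algorithm making at most $\epsilon^{-3}/\log^C\frac1\epsilon$ local queries, there is a smooth $F$ satisfying Assumption A with $\Delta\le2$ on which the returned point has $\|\nabla f(\lambda)\|>\epsilon$ with probability at least $1/2$.

For these instances $\sqrt{Tn}$ is polylogarithmic, so Theorems 7 and 8 match up to logarithms. By contrast, the deterministic strongly convex problem at zero temperature needs only $\tilde O(\epsilon^{-2})$ calls.

The $\epsilon^{-3}$ bound of Arjevani et al. does not imply Theorem 8. Their oracle uses rare large gradients and is smooth only in mean square, whereas $F$ must be uniformly smooth in both variables.

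## 6 Conclusion

The forward recursion does not need an invertible Hessian. Along Langevin dynamics it yields a fully single loop algorithm for log-concave inner levels, with sublinear dependence on the dimension. The optimal exponent of $1/\epsilon$ is 4 with stochastic derivatives and 3 with exact ones.

These results concern the Gibbs objective (1), not the optimistic or pessimistic one. The powers of $\kappa$ are large and have not been optimized. We do not know whether the factor $\sqrt n$ is necessary, or whether a fully single loop method can attain $\epsilon^{-3}$.

## References

- Arbel, M.; Mairal, J. 2022. Amortized implicit differentiation for stochastic bilevel optimization. *ICLR*.
- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Assaraf, R.; Jourdain, B.; Lelièvre, T.; Roux, R. 2018. Computation of sensitivities for the invariant measure of a parameter dependent diffusion. arXiv:1509.01348.
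- Bakry, D.; Gentil, I.; Ledoux, M. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bobkov, S. 1999. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*
- Bobkov, S.; Gentil, I.; Ledoux, M. 2001. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*
- Chen, L.; Xu, J.; Zhang, J. 2024. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*.
- Chen, X.; Xiao, T.; Balasubramanian, K. 2024. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. *JMLR*.
- Chu, T.; Xu, D.; Yao, W.; Zhang, J. 2024. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. *ICML*.
- Dagréou, M.; Ablin, P.; Vaiter, S.; Moreau, T. 2022. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*.
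- De Bortoli, V.; Durmus, A.; Pereyra, M.; Vidal, A. 2021. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.*
- Dong, Y.; Yang, J.; Yao, W.; Zhang, J. 2026. Newton-based methods for bilevel optimization beyond lower-level strong convexity. arXiv:2610.26839.
- Droste, S.; Jansen, T.; Wegener, I. 2006. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory Comput. Syst.*
- Fang, C.; Li, C. J.; Lin, Z.; Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Ghadimi, S.; Wang, M. 2018. Approximation methods for bilevel programming. arXiv:1802.02246.
- Giles, M. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.*
- Giles, M.; Majka, M.; Szpruch, L.; Vollmer, S.; Zygalakis, K. 2020. Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. *Stat. Comput.*
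- Helffer, B.; Sjöstrand, J. 1994. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*
- Kruse, R.; Wu, Y. 2019. A randomized Milstein method for stochastic differential equations with non-differentiable drift coefficients. *DCDS-B*.
- Li, J.; Gu, B.; Huang, H. 2022. A fully single loop algorithm for bilevel optimization without Hessian inverse. *AAAI*.
- Liu, R.; Liu, Y.; Yao, W.; Zeng, S.; Zhang, J. 2023. Averaged method of multipliers for bi-level optimization without lower-level strong convexity. *ICML*.
- Marion, P.; Korba, A.; et al. 2025. Implicit Diffusion: Efficient optimization through stochastic sampling. *AISTATS*.
- Masiha, S.; Shen, Z.; Kiyavash, N.; He, N. 2025. Superquantile-Gibbs relaxation for minima-selection in bilevel optimization. arXiv:2505.05991.
- Otto, F.; Villani, C. 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
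- Pan, L.; Yang, J. 2026. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Scellier, B.; Bengio, Y. 2017. Equilibrium propagation. *Front. Comput. Neurosci.*
- Shen, R.; Lee, Y. T. 2019. The randomized midpoint method for log-concave sampling. *NeurIPS*.
- Wu, Y.; Gong, X.; Hao, J.; Liu, M. 2026. Bilevel optimization with lower-level uniform convexity. arXiv:2603.00027.
- Zhou, Y.; Shu, J.; Luo, L.; et al. 2026. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263.

## A Preliminary Results

When $\lambda$ is fixed, we write $\nabla G$, $H$, $\pi$, $c$ for $\partial_\omega G$, $\partial_{\omega^2}G$, $\pi_\lambda$, $c_\lambda$. We use three standard consequences of Assumption B (Bakry, Gentil and Ledoux 2014; Otto and Villani 2000; Bobkov, Gentil and Ledoux 2001). Below, $\mathcal W_2$ is the Wasserstein distance.

- **(F1)** The Poincaré inequality $\mu\,\mathrm{Var}_\pi\phi\le TE_\pi\|\nabla\phi\|^2$ holds. Both $\mathrm{Var}_\pi P_t\phi$ and $E_\pi\|\nabla P_t\phi\|^2$ are at most $e^{-2\mu t}$ times their values at $t=0$.
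- **(F2)** Talagrand's inequality $\mu\,\mathcal W_2^2(p,\pi)\le2T\,\mathrm{KL}(p\|\pi)$ holds.
- **(F3)** For $t\ge1$, $\mathrm{KL}(pP_t\|\pi)\le e^{-2\mu(t-1)}\mathcal W_2^2(p,\pi)/(4T)$.

For states with $\|v\|,\|v'\|\le M$, the assumptions give
$$
\|g(\lambda,s)-g(\lambda',s')\|\lesssim\theta\|\lambda-\lambda'\|+\min\{\theta,\ \theta\|\omega-\omega'\|+\|v-v'\|\}.\tag{5}
$$

**Proposition 9.** For all $\omega$,
$$
\|\nabla G(\omega)\|\le\|\omega-c\|+\sqrt\kappa D,\qquad\|\omega-c\|\le2\kappa\|\nabla G(\omega)\|+\kappa D.\tag{6}
$$
Frozen steps of size $\beta\le\beta_0$ satisfy
$$
E\|\omega_k-c\|^2\le e^{-\mu k\beta/2}E\|\omega_0-c\|^2+C\kappa^2D^2.\tag{7}
$$
The same bound holds for $X_t$, with $t$ in place of $k\beta$.

*Proof.* Let $X\sim\pi$. By (F1), $E\|X-c\|^2\le\kappa D^2$. Since $E\nabla G(X)=0$, the first inequality in (6) follows.

Apply (F2) to the translate of $\pi$ by $z=\omega-c$. This gives $EG(X+z)-EG(X)\ge\mu\|z\|^2/2$. Smoothness gives $EG(X+z)\le G(\omega)+\kappa D^2/2$, and Jensen's inequality gives $EG(X)\ge G(c)$. By convexity,
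$$
2\langle\nabla G(\omega),z\rangle\ge2G(\omega)-2G(c)\ge\mu\|z\|^2-\kappa D^2.\tag{8}
$$
Solving this quadratic inequality in $\|z\|$ proves the second part of (6). Itô's formula and (8) give the bound for $X_t$.

For one step from $\omega$, we have
$$\|E\nabla G(\tilde\omega)-\nabla G(\omega)\|\le\sqrt{2\beta}D,\qquad E\|\omega^+-\omega\|^2\lesssim\beta^2(\|z\|^2+\kappa D^2)+\beta D^2.$$
Expand the square and use (8), Young's inequality and $\beta\le\mu/C_1$. The result is $E\|\omega^+-c\|^2\le(1-\beta\mu/2)\|z\|^2+C\beta\kappa D^2$, which implies (7). ∎

**Proposition 10.** Let $e_0=0$ and $e_{k+1}=a_k+b_k+z_k$. Suppose $a_k,b_k$ are measurable with respect to a $\sigma$-field $\mathcal G_k$, $\|a_k\|\le\|e_k\|$, and $E[z_k\mid\mathcal G_k]=0$. Then
$$\|e_k\|_{L^2}\le\sum_{i<k}\|b_i\|_{L^2}+\Big(\sum_{i<k}\|z_i\|_{L^2}^2\Big)^{1/2}.$$

*Proof.* Use induction and $\|e_{k+1}\|_{L^2}^2\le(\|e_k\|_{L^2}+\|b_k\|_{L^2})^2+\|z_k\|_{L^2}^2$. ∎

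## B Bounds for the Three Sources of Error

### B.1 Proof for Lemma 3

We prove a slightly more general statement. Let $p$ be either $0$ or $\partial_\omega F$. Put $\psi(\omega,y;\xi)=p(\omega;\xi)-H(\omega;\xi)y$, and let $\psi(\omega,y)$ be its mean over $\xi$. Consider
$$y_{k+1}=y_k+\beta\psi(\tilde\omega_k,y_k;\xi_k),\qquad\dot Y_t=\psi(X_t,Y_t).$$
Suppose $(\omega_0,y_0)=(X_0,Y_0)$ is independent of the later randomness, with $\|y_0\|\le1$ and $E\|\omega_0-c\|^2\lesssim\kappa^2D^2$. We claim that for $k\beta\le2\theta$,
$$
\|\omega_k-X_{k\beta}\|_{L^2}\lesssim\theta^2r(\beta),\qquad\|y_k-Y_{k\beta}\|_{L^2}\lesssim\theta^4r(\beta).\tag{9}
$$

Let $\mathcal G_k$ be generated by the initial state, the *whole* path $W$, and $(U_i,\xi_i)_{i<k}$. Fix $k$, write $t=k\beta$, and put $w_a=\sqrt{2T}(W_{t+a}-W_t)$ for $0\le a\le\beta$. Proposition 9 bounds the drift of $X$, so
$$
\|X_{t+a}-X_t-w_a\|_{L^2}\lesssim\beta\kappa D.\tag{10}
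$$

For $e_k=\omega_k-X_t$, apply Proposition 10 with
$$
\begin{aligned}
a_k&=e_k-\textstyle\int_0^\beta[\nabla G(\omega_k+w_a)-\nabla G(X_t+w_a)]\,da,\\
b_k&=\textstyle\int_0^\beta[\nabla G(X_{t+a})-\nabla G(X_t+w_a)]\,da,\\
z_k&=\textstyle\int_0^\beta\nabla G(\omega_k+w_a)\,da-\beta\nabla G(\tilde\omega_k;\xi_k).
\end{aligned}
$$
Here $a_k=(I-\beta\bar H)e_k$ for some $0\preceq\bar H\preceq I$. By (10), $\|b_k\|_{L^2}\lesssim\beta^2\kappa D$. Since $U_k$ is uniform, $z_k$ has conditional mean zero. Bounding a variance by the second moment about $\nabla G(\omega_k)$ gives $\|z_k\|_{L^2}^2\le\beta^2(\sigma^2+\beta D^2)$. Summing over at most $2\theta/\beta$ steps proves the first bound in (9).

Next, $\|y_k\|,\|Y_t\|\le1+2\theta$. On this range, $\psi$ is bounded by $C\theta$, is $C\theta$-Lipschitz in $\omega$, and is 1-Lipschitz in $y$. For $e_k=y_k-Y_t$, take
$$
\begin{aligned}
a_k&=\big(I-\textstyle\int_0^\beta H(\omega_k+w_a)\,da\big)e_k,\\
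b_k&=\textstyle\int_0^\beta[\psi(\omega_k+w_a,Y_t)-\psi(X_{t+a},Y_{t+a})]\,da,\\
z_k&=\beta\psi(\tilde\omega_k,y_k;\xi_k)-\textstyle\int_0^\beta\psi(\omega_k+w_a,y_k)\,da.
\end{aligned}
$$
The first bound and (10) give $\|b_k\|_{L^2}\lesssim\beta\theta^3r(\beta)$. As before, $\|z_k\|_{L^2}^2\lesssim\beta^2\theta^2(\sigma^2+\beta D^2)$. Proposition 10 gives the second bound.

In the reference run $\|v_k\|\le2\theta<M$, so the projection is inactive. Lemma 3 follows from (9) and (5). ∎

### B.2 Proof for Lemma 4

Let $H_k=H(\tilde\omega_k;\xi_k)$ and $\Phi_{j,k}=(I-\beta H_{k-1})\cdots(I-\beta H_j)$. Then $\Phi_{j,k}=\partial\omega_k/\partial\omega_j$ and $\|\Phi_{j,k}\|\le1$.

*Step 1: one window.* Let $\|\omega_0-c\|\le\delta^{-5}$, let $u_0$ be a unit vector, and put $u_k=\Phi_{0,k}u_0$. We claim that
$$
E\|u_{3\tau/\beta}\|^2\le1-\frac1{12\tau}.\tag{11}
$$

By (7), $E\|\omega_{\tau/\beta}-c\|^2\lesssim\kappa^2D^2$. At that moment, start the processes $(X,Y)$ of B.1, with $p=0$, from $(\omega_{\tau/\beta},u_{\tau/\beta})$. By (9) and the choice of $\beta_0$,
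$$\|u_{3\tau/\beta}-Y_{2\tau}\|_{L^2}\le1/4.$$

Let $e$ be a unit vector and $\phi=\langle e,\cdot\rangle$. Both $\|Y_\tau\|$ and $\|\nabla P_\tau\phi\|$ are at most 1. By the Markov property, (F1), (F3) and Pinsker's inequality,
$$
E\langle e,Y_{2\tau}\rangle=E\langle\nabla P_\tau\phi(X_\tau),Y_\tau\rangle\le E_\pi\|\nabla P_\tau\phi\|+\mathrm{TV}(\mathrm{Law}(X_\tau),\pi)\le\tfrac14.
$$
Hence $\|Eu_{3\tau/\beta}\|\le1/2$.

Since $H_k^2\preceq H_k$ and $\beta\le1$,
$$
\|u_k\|^2-\|u_{k+1}\|^2\ge\beta\|H_ku_k\|^2=\|u_{k+1}-u_k\|^2/\beta .
$$
Sum over $k$ and apply Cauchy–Schwarz and Jensen's inequality:
$$
1-E\|u_{3\tau/\beta}\|^2\ge\frac{E\|u_{3\tau/\beta}-u_0\|^2}{3\tau}\ge\frac1{12\tau}.
$$

*Step 2: many windows.* Now let $\|\omega_0-c\|\le1/\delta$ and $q=\theta/\beta$. By (7) and Markov's inequality, $P(\|\omega_k-c\|>\delta^{-5})\le2\delta^8$ for every $k$.

An interval of $q$ steps consists of $84\tau\lceil\log\frac1\delta\rceil$ windows. Apply (11) conditionally at the start of each one. For every $j$ and every unit vector $u$, this gives $E\|\Phi_{j,j+q}u\|^2\le\delta^7+24\tau\delta^8$. Summing over an orthonormal basis,
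$$
E\|\Phi_{j,j+q}\|^2\le\delta^6.\tag{12}
$$

*Step 3: the two runs.* Suppose first that both initial points are deterministic and within $1/\delta$ of $c$. Integrate the Jacobian along the segment between them and use (12). This gives $\|\omega_q-\omega_q'\|_{L^2}\le2\delta^2$. The distance does not increase afterwards.

The projection multiplies a vector by a scalar in $(0,1]$. So the vector that is projected to give $v_k$ has norm at most $M\|\Phi_{0,k}\|+k\beta$. Outside an event of probability $32\delta^6$, both runs have $\|\Phi_{0,q}\|\le1/4$. In that case no projection is active for $q\le k\le2q$, and subtracting the two recursions gives
$$
\|v_{2q}-v'_{2q}\|\le2M\|\Phi_{q,2q}\|+\theta(1+M)\|\omega_q-\omega'_q\|.
$$
By (12) and (5), the outputs differ by $O(\theta^2\delta^2)$ in $L^2$.

In general, condition on $\lambda$ and the initial states. With probability at least $1-2\delta$, both initial points are within $1/\delta$ of $c_\lambda$. Otherwise the outputs differ by $O(\theta)$, by (5). ∎

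### B.3 Proof for Lemma 5

Mark the frozen run with primes. Gradient steps and the projection are nonexpansive, so
$$
\begin{aligned}
\|\omega_{i+1}-\omega'_{i+1}\|&\le\|\omega_i-\omega'_i\|+\beta\|\lambda_i-\bar\lambda\|,\\
\|v_{i+1}-v'_{i+1}\|&\le\|v_i-v'_i\|+\beta(1+M)\big(\|\omega_i-\omega'_i\|+\|\lambda_i-\bar\lambda\|\big).
\end{aligned}
$$
Sum over $2\theta/\beta$ steps, take $L^2$ norms and use (5). This proves the first claim.

Proposition 1 and (F1) give
$$
\|\nabla f(\lambda)-\partial_\lambda F(\lambda,\omega)\|\le1+\kappa\quad\text{for all }\omega.\tag{13}
$$
This implies (4) when $\|\lambda-\lambda'\|\ge1$.

Otherwise (6) gives $\|c_\lambda-c_{\lambda'}\|^2\le1/\delta$. Start frozen runs at $\lambda$ and at $\lambda'$ from $(c_\lambda,0)$, with the same randomness. By the first claim, their mean outputs differ by $O(\theta^3\|\lambda-\lambda'\|)$. By Lemmas 2–4, each mean is within $O(\theta\sqrt\delta+\theta^4r(\beta))$ of the corresponding gradient. Let $\beta\to0$. ∎

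## C Proof for Theorem 6 and its Corollary

Integrate (4) along a segment and use $-2\langle a,d\rangle=\|d-a\|^2-\|a\|^2-\|d\|^2$. For any vector $d$ and any $0<\gamma\le1/(C_2\theta^3)$, we obtain
$$
f(\lambda-\gamma d)\le f(\lambda)-\tfrac\gamma2\|\nabla f(\lambda)\|^2-\tfrac\gamma4\|d\|^2+\tfrac\gamma2\|d-\nabla f(\lambda)\|^2+C\gamma\theta^2\delta.\tag{14}
$$

Let $\mathcal F_k$ be the history before iteration $k$. Let $h_k^\ell$ be the conditional mean, given $\mathcal F_k$, of the level-$\ell$ term of $d_k$, and put $h_k=\sum_\ell h_k^\ell$. Since $L\le\theta$, Assumption C, (5) and (13) give
$$
\|d_k-h_k\|_{L^2}\lesssim\theta^2,\qquad\|d_k-\nabla f(\lambda_k)\|_{L^2}\lesssim\theta^2.\tag{15}
$$

*Step 1: a crude moment bound.* Summing (14) with $\gamma=\alpha$ gives $\alpha\sum_kE\|d_k\|^2\lesssim\Delta+\alpha K\theta^4$. So $\|\lambda_k-\lambda_0\|_{L^2}$ is bounded by a fixed polynomial in $Z$ and $\theta$.

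By nonexpansiveness, a step (3) increases $\|\omega\|_{L^2}$ by at most $3D+\|\partial_\omega G(\lambda_k,0;\xi)\|_{L^2}$. Hence every inner iterate obeys a polynomial bound too. With (6), every inner iterate $\omega$ of the algorithm and every $i\le K$ satisfy
$$
E\|\omega-c_{\lambda_i}\|^2\le1/\delta.\tag{16}
$$

*Step 2: the error in a block.* For the analysis only, divide the iterations into $J=K/N$ blocks of length $N$. For $0\le j<J$, define
$$
\Gamma_j=\|\nabla f(\lambda_{jN})\|_{L^2},\qquad S_j=\max_{0\le i\le N}\|\lambda_{jN+i}-\lambda_{jN}\|_{L^2},
$$
$$
\mathcal E_j=\frac1N\max_{1\le i\le N}\Big\|\sum_{k=jN}^{jN+i-1}\big(d_k-\nabla f(\lambda_{jN})\big)\Big\|_{L^2}.
$$
With $\gamma=\alpha N=1/(C_2\theta^4)$, we have $S_j\le\gamma(\Gamma_j+\mathcal E_j)$.

Put $\eta=\theta^7\sqrt{D/N}$. The parameter choices give $\theta^2\sqrt\delta\le\eta$ and $\eta^2\le\epsilon^2/C_2$. We claim that
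$$
\mathcal E_j\lesssim\theta^4(S_{j-1}+S_j)+\eta\qquad(j\ge1).\tag{17}
$$

Let $\bar\lambda=\lambda_{(j-1)N}$ and $N_\ell=\theta/\beta_\ell\le N$. For $k$ in block $j$, the iterations $k-N_\ell,\dots,k-1$ cover a time $2\theta$ in level $\ell$. None of them precedes iteration $(j-1)N$.

Replay these iterations of level $\ell$ with the same randomness, but frozen at $\bar\lambda$ and with the states started at $(X,0)$. Here $X\sim\pi_{\bar\lambda}$ is drawn afresh for each pair $(k,\ell)$. Call the resulting level-$\ell$ term $\hat h^\ell_k$. Use Lemma 5 to freeze $\lambda$, and then Lemma 4 with (16) to change the initial state:
$$
\|h_k^\ell-\hat h_k^\ell\|_{L^2}\lesssim\theta^3(S_{j-1}+S_j)+\theta\sqrt\delta.\tag{18}
$$

Now condition on $\mathcal F_{(j-1)N}$. The means of the $\hat h^\ell_k$ telescope over $\ell$ to the mean of $\hat g_{\beta_L}(\bar\lambda)$. Since $r(\beta)\le2\sqrt{\beta D}$, Lemmas 2 and 3 show that this mean is within $O(\eta)$ of $\nabla f(\bar\lambda)$.

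By (5), the variance of $\hat h_k^0$ is $O(\theta^2)$. For $\ell\ge1$, both states follow the same diffusion, so Lemma 3 bounds the variance of $\hat h^\ell_k$ by $O(\theta^8\beta_\ell D)$. In either case, $N_\ell$ times the variance is $O(\theta^{11}D)$.

The terms $\hat h_k^\ell$ and $\hat h_{k'}^\ell$ are conditionally independent when $|k-k'|\ge N_\ell$. Therefore every centered partial sum over the block has $L^2$ norm $O(\sqrt{N\theta^{11}D})$. Summed over the levels and divided by $N$, this contributes $O(\eta)$.

By (15), the martingale differences $d_k-h_k$ contribute $O(\theta^2/\sqrt N)=O(\eta)$. By (4), replacing $\nabla f(\bar\lambda)$ with $\nabla f(\lambda_{jN})$ costs $O(\theta^3S_{j-1}+\eta)$. Adding (18) over the levels proves (17).

For the first block, (15) and (4) give $\mathcal E_0\lesssim\theta^3S_0+\theta^2$.

*Step 3: descent.* Substitute $S_j\le\gamma(\Gamma_j+\mathcal E_j)$ in these bounds, square, and sum over $j$. For large $C_2$,
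$$
\sum_j\mathcal E_j^2\le\tfrac12\sum_j\Gamma_j^2+C(J\eta^2+\theta^4).
$$
Apply (14) to each block, with $d$ the average of its $d_k$, and sum:
$$
\sum_j\Gamma_j^2\le\frac{2\Delta}\gamma+\sum_j\mathcal E_j^2+CJ\eta^2 .
$$
Together these give $\sum_j(\Gamma_j^2+\mathcal E_j^2)\lesssim C_2\theta^4(1+\Delta)+J\eta^2$.

For $k$ in block $j$, (4) gives $\|\nabla f(\lambda_k)\|_{L^2}\lesssim\Gamma_j+\mathcal E_j+\eta$. Hence
$$
\frac1K\sum_kE\|\nabla f(\lambda_k)\|^2\lesssim\frac{C_2\theta^4(1+\Delta)}J+\eta^2\le\frac{2\epsilon^2}{C_2}.
$$
The implied constant does not depend on $C_2$, so the left side is at most $\epsilon^2$ for large $C_2$. Finally $N\lesssim\theta^{14}D/\epsilon^2$, which gives the bound on $K$. ∎

*Proof of Corollary 6.1.* For $X\sim\pi_\lambda$, strong convexity and integration by parts give
$$\mu E\|X-\omega_\lambda\|^2\le E\langle\nabla G(X),X-\omega_\lambda\rangle=Tn.$$
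Let $v_\lambda=H(\omega_\lambda)^{-1}\partial_\omega F(\lambda,\omega_\lambda)$, so that $\nabla f_0(\lambda)=g(\lambda,\omega_\lambda,v_\lambda)$ and $\|v_\lambda\|\le\kappa$.

In (2), the derivative of $V_t-v_\lambda$ equals $-H(X_t)(V_t-v_\lambda)$ plus a term of norm at most $(1+\kappa)\|X_t-\omega_\lambda\|$. So $\limsup_t\|V_t-v_\lambda\|_{L^2}\lesssim\kappa^2\sqrt{\kappa Tn}=\epsilon$. Lemma 2 now gives $\|\nabla f(\lambda)-\nabla f_0(\lambda)\|\lesssim\epsilon$. ∎

## D Proof for Theorem 7

Set
$$L=\lceil\log_2(C_2\theta^2/\epsilon)\rceil,\qquad b=\theta2^{-L},\qquad\rho=b/\theta^3,\qquad J=\lceil2(1+\Delta)/(\rho\epsilon)\rceil.$$
Let $Y_\ell(\lambda)$ be the level-$\ell$ term obtained by running that level for time $2\theta$, frozen at $\lambda$ and started from $(0,0)$. One sample costs $O(\theta/\beta_\ell)=O(\theta^9D2^\ell)$ calls.

If $\|\lambda-\lambda_0\|\le J\rho$, then $\|c_\lambda\|^2\le1/\delta$ by (6). Since now $r(\beta)=\beta D$, Lemmas 2–5 give, for such $\lambda$ and $\lambda'$,
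$$
\|Y_\ell(\lambda)-EY_\ell(\lambda)\|_{L^2}\lesssim\theta2^{-\ell},\qquad\Big\|\sum_{\ell=0}^LEY_\ell(\lambda)-\nabla f(\lambda)\Big\|\lesssim b,
$$
$$
\|Y_\ell(\lambda)-Y_\ell(\lambda')\|_{L^2}\lesssim\theta^3\|\lambda-\lambda'\|\quad\text{(with common randomness).}
$$

Let $q_\ell=2^{L-\ell}$. At iteration $k<J$, form $d_k^\ell$ as follows.

- If $q_\ell$ divides $k$, average $q_\ell^2$ fresh samples of $Y_\ell(\lambda_k)$.
- Otherwise, add to $d_{k-1}^\ell$ the average of $q_\ell$ fresh samples of $Y_\ell(\lambda_k)-Y_\ell(\lambda_{k-1})$.

Put $d_k=\sum_\ell d_k^\ell$ and $\lambda_{k+1}=\lambda_k-\rho\,d_k/\|d_k\|$, with no move if $d_k=0$. Return a uniformly random iterate among $\lambda_0,\dots,\lambda_{J-1}$.

The error of $d_k^\ell$, as an estimate of the mean of $Y_\ell$ at $\lambda_k$, is a sum of martingale differences. The first has variance $O(\theta^24^{-\ell}/q_\ell^2)=O(b^2)$. There are fewer than $q_\ell$ others, each with variance $O(b^2/q_\ell)$. Hence $\|d_k-\nabla f(\lambda_k)\|_{L^2}\lesssim(L+1)b$.

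By (4),
$$
f(\lambda_{k+1})\le f(\lambda_k)-\rho\|\nabla f(\lambda_k)\|+2\rho\|d_k-\nabla f(\lambda_k)\|+C\rho b .
$$
Summing and using $L\le\theta$, we get
$$\frac1J\sum_kE\|\nabla f(\lambda_k)\|\le\frac{\Delta}{\rho J}+C\theta b\le\epsilon.$$

Since $J\ge2^L$, level $\ell$ uses $O(Jq_\ell)$ samples. The total cost is $O(J(L+1)\theta^9D2^L)=O(\theta^{16}(1+\Delta)D\epsilon^{-3})$. ∎

## E Proof for Theorem 8

We hide a word of $m$ letters. Every approximate stationary point reveals the word, while learning each letter takes about $m^2$ queries.

### E.1 The Instance

Let $m$ be large, let $B=\lceil C_3\log m\rceil$ for a large absolute constant $C_3$, and let $n=B$. Fix a smooth nondecreasing function $\varrho$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$\varphi(t)=\varrho(Bt),\qquad\chi(t)=1-\varrho(B|t|-1).$$
Thus $\chi=1$ for $|t|\le2/B$ and $\chi=0$ for $|t|\ge3/B$.

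For a word $u\in\{\pm1\}^j$ with $0\le j\le m$, and for $z\in\mathbb R^m$, define
$$
b_u(z)=\prod_{i\le j}\varphi(u_iz_i)\cdot\big(1-\varphi(|z_{j+1}|)\big)\cdot\Big(1-\varrho\Big(\frac1B\sum_{i\le j}\chi(z_i)\Big)\Big).
$$
The middle factor is omitted when $j=m$.

Consider a walk that, at step $i$, appends the letter $\operatorname{sign}z_i$ with probability $\varphi(|z_i|)$ and otherwise stops. The first two factors of $b_u$ are the probability that this walk ends at $u$. In particular, $\sum_ub_u\le1$.

Suppose $z$ lies in the closed support of $b_u$. Then:

- $u$ is a prefix of $\operatorname{sign}z$;
- at most $2B$ indices $i\le j$ have $|z_i|\le2/B$;
- either $j=m$ or $|z_{j+1}|\le2/B$.

So each $z$ lies in at most $2B+2$ supports.

On the support of $b_u$, at most $2B$ factors of the product have a nonzero derivative. Also $\chi'^2\le2\|\chi''\|_\infty\chi$, so $\sum_{i\le j}\chi(z_i)$ has gradient $O(B^{3/2})$ there, and its Hessian is diagonal with entries $O(B^2)$. Hence the first two derivatives of $b_u$ are bounded by $\mathrm{poly}(B)$.

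Draw $u^\star$ uniformly from $\{\pm1\}^m$. Let $\operatorname{lcp}(u)$ be the length of the longest common prefix of $u$ and $u^\star$. For each $e\in\{\pm1\}^n$, draw $\zeta_e\sim\mathcal N(0,I_m)$. For each pair $(u,e)$, draw a sign $a_{u,e}\in\{\pm1\}$ with mean $-\operatorname{lcp}(u)/(2m)$. All draws are independent given $u^\star$. Define
$$
\psi_e(\lambda)=\sum_ua_{u,e}\,b_u(\lambda+\zeta_e),\qquad w_e(\omega)=\prod_{i\le n}\varphi(e_i\omega_i),
$$
$$
F(\lambda,\omega)=\sum_ew_e(\omega)\psi_e(\lambda)+\frac{p\|\lambda\|^2}{4mB},\qquad p=\sum_eE_\pi w_e\ge(1-2/B)^B\ge\tfrac1{10}.
$$

The $w_e$ have disjoint closed supports, and $|\psi_e|\le1$. After division by $\mathrm{poly}(B)$, the function $F$ satisfies Assumption A with $\lambda_0=0$ and $\Delta\le2$. We work with the undivided function, for which
$$
\frac{f(\lambda)}p=2^{-n}\sum_e\psi_e(\lambda)+\frac{\|\lambda\|^2}{4mB}.
$$

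### E.2 Stationary Points Reveal the Word

Let $\bar\varphi(y)=E\varphi(y+\zeta)$ for a standard normal $\zeta$. Put $y_i=u_i^\star\lambda_i$, $Q_j=\prod_{i\le j}\bar\varphi(y_i)$ with $Q_0=1$, and
$$
\bar f(\lambda)=\frac1{2m}\Big(\frac{\|\lambda\|^2}{2B}-\sum_{j=1}^mQ_j\Big).
$$

*Step 1: $f/p$ is close to $\bar f$.* Let $z=\lambda+\zeta_e$. Without the last factor in $b_u$, the walk interpretation would give
$$
\sum_u\operatorname{lcp}(u)\,b_u(z)=\sum_{j=1}^m\prod_{i\le j}\varphi(u_i^\star z_i).
$$
That factor matters only on the following bad event: at least $B$ indices have $|z_i|<3/B$, and the first $B$ of them all have $|z_i|>1/B$.

An index with $|\lambda_i|>B$ has $|z_i|<3/B$ with probability at most $e^{-(B-1)^2/2}$. If $|\lambda_i|\le B$, the density of $z_i$ varies by a factor of at most $e^7$ on $[-3/B,3/B]$. In that case $P(|z_i|\le1/B\mid|z_i|<3/B)\ge e^{-7}/3$. By independence, the bad event has probability at most
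$$me^{-(B-1)^2/2}+(1-e^{-7}/3)^B\le m^{-8}.$$

For bounded $h$ and a standard Gaussian vector $\zeta$, we have $\|\nabla_\lambda Eh(\lambda+\zeta)\|=\|E[\zeta h(\lambda+\zeta)]\|\le\|h(\lambda+\zeta)\|_{L^2}$. Therefore the mean of $\nabla f/p$, given $u^\star$, is within $m^{-4}$ of $\nabla\bar f$.

Given $u^\star$, the $2^B$ functions $\nabla\psi_e$ are i.i.d., bounded by $\mathrm{poly}(B)$, and $\mathrm{poly}(B)$-Lipschitz. Take an $m^{-2}$-net of the ball of radius $m^2$; it has $e^{O(m\log m)}$ points. Apply Hoeffding's inequality to each coordinate at each point. For large $C_3$, with probability at least $0.9$,
$$
\|\nabla f(\lambda)/p-\nabla\bar f(\lambda)\|\le\frac1{4mB}\qquad\text{whenever }\|\lambda\|\le m^2.
$$
Outside this ball, $\|\nabla f\|/p\ge m/(2B)-\mathrm{poly}(B)\ge1$. So on this event, $\|\nabla f(\lambda)\|\le p/(4mB)$ implies $\|\nabla\bar f(\lambda)\|\le1/(2mB)$.

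*Step 2: the stationary points of $\bar f$.* Suppose $\|\nabla\bar f(\lambda)\|\le1/(2mB)$, and let $R_i=\sum_{j\ge i}Q_j/\bar\varphi(y_i)$. The $i$-th partial derivative gives
$$0<\bar\varphi'(y_i)R_i\le(1+y_i)/B.$$
In particular, $y_i>-1$.

Let $\Psi$ be the normal distribution function. Its hazard rate $\Psi'(x)/(1-\Psi(x))$ is increasing and exceeds $x$. For $x\ge-2$ it is therefore at least a constant times $2+\max(x,0)$. The function $\bar\varphi$ is an average of translates $\Psi(\cdot-t)$ with $t\in[0,1]$, so $\bar\varphi'(y)\gtrsim(1+y)(1-\bar\varphi(y))$ for $y>-1$. Consequently
$$
1-\bar\varphi(y_i)\lesssim\frac1{BR_i}.
$$

Suppose some $Q_j$ is less than $3/4$, and let $j$ be the first such index. For $i\le j$,
$$R_i\ge Q_{i-1}+\sum_{i<l<j}Q_l\ge\tfrac38(j-i+1).$$
Then
$$
\tfrac14<1-Q_j\le\sum_{i\le j}(1-\bar\varphi(y_i))\lesssim\frac{\log m}B,
$$
which is false for large $C_3$. Hence $\bar\varphi(y_i)\ge Q_m\ge3/4>\bar\varphi(0)$ for every $i$. It follows that $\operatorname{sign}\lambda=u^\star$.

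### E.3 The Word Is Hard to Find

Give the algorithm all the $\zeta_e$. By E.1, a local query can then be answered by reading at most $2B+2$ of the signs $a_{u,e}$. We may assume that no sign is read twice. Count the returned point as one more read, at the word $\operatorname{sign}\lambda$.

Divide the reads into phases $t=0,\dots,\lfloor m/B\rfloor-1$, each with $q=\lfloor m^2/B^2\rfloor$ reads. A read at $u$ in phase $t$ is a *hit* if $\operatorname{lcp}(u)\ge(t+1)B$.

Consider a modified experiment in which a read in phase $t$ has mean $-\min\{\operatorname{lcp}(u),(t+1)B\}/(2m)$. It agrees with the true experiment until the first hit. The probability that a hit occurs is therefore the same in both.

In the modified experiment, condition on the history before phase $t$ and on the first $tB$ letters of $u^\star$. The next $B$ letters are still uniform. Compare phase $t$ with a reference law in which the means are $-\min\{\operatorname{lcp}(u),tB\}/(2m)$. Under the reference law the reads are independent of those $B$ letters, so a hit has probability at most $q2^{-B}$.

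The two means of a read lie in $[-\frac12,0]$ and differ by at most $B/(2m)$. The $\chi^2$-divergence of one read is thus at most $B^2/m^2$. So the likelihood ratio of the whole phase has second moment at most $(1+B^2/m^2)^q\le3$. By Cauchy–Schwarz, phase $t$ contains a hit with probability at most $\sqrt{3q2^{-B}}\le m^{-2}$.

Hence an algorithm that makes fewer than $q\lfloor m/B\rfloor$ reads finds $u^\star$ with probability at most $1/m$. By E.2, an algorithm with at most $m^3/(CB^4)$ local queries achieves $\|\nabla f\|\le p/(4mB)$ with probability at most $0.1+1/m$. By averaging, the same bound holds for some fixed instance.

After $F$ is divided by $\mathrm{poly}(B)$, the gradient threshold becomes $1/(m\,\mathrm{poly}(B))$. Choose the largest $m$ for which this threshold is at least $\epsilon$. Then $m\le1/\epsilon$, and $m^3/(CB^4)\ge\epsilon^{-3}/\log^{C'}(1/\epsilon)$ for an absolute constant $C'$. ∎
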